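# Compact Separation and Compact Optimization without the Duality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Carr and Lancia that an exponential-size LP relaxation is the projection of a polynomial-size one exactly when its separation problem can be written as a polynomial-size Linear Program. The earlier proofs known to us rest on LP duality or on Farkas' lemma. Ours uses instead a single greedy pass over the constraints, and obtains both implications from the same equation. The polyhedra may be unbounded, lower-dimensional or empty. Two examples illustrate the construction.

## 1 Introduction

Many of the best LP relaxations of combinatorial problems have exponentially many constraints, and there are two standard ways to handle them. One can generate violated constraints on demand, following Grötschel, Lovász and Schrijver [7]. Or one can add variables so that polynomially many constraints suffice, which gives a *compact* formulation. Martin [9] showed that the first approach leads to the second when the search for a violated constraint is itself a small Linear Program. Carr and Lancia [2] called this property *compact separation* and proved that it is also necessary.

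Their proof uses the duality theorem twice. In one direction they dualize the separation LP. In the other they dualize an auxiliary LP which maximizes the smallest slack, and then verify that its dual solutions give valid inequalities. The shortest treatment we know is the form of Martin's argument given by Conforti, Kaibel, Walter and Weltge [3, Proposition 1]. It is a direct appeal to strong duality, and they apply it in both directions to the spanning forest polytope. The passage from a formulation to a separating inequality is also commonly made by Farkas' lemma (see, e.g., [6, Section 2.1.2]). For polytopes with the origin in the interior, one can use the fact that a polytope and its polar have lifts of the same size [5, Proposition 2.8], which again comes from duality.

In each case the hard step, the existence of multipliers, is left to the quoted theorem. A complete proof along these lines first establishes Farkas' lemma, for instance by induction on a transformed system (Bartl [1]), or by showing that finitely generated cones are closed and taking a nearest point (Kager [8]). It then passes to inhomogeneous systems, and only then turns to formulations.

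In this work we observe that less is needed. The affine Farkas lemma [11, Corollary 7.1h] represents a function by an identity which holds on the whole space. For a compact formulation it is enough that the identity hold *on the feasible region*, and such an identity can be found greedily. Subtract from the function as much of the first constraint as nonnegativity allows, then as much of the second, and so on. After one pass nothing is left. The resulting proof quotes no result of polyhedral theory. It needs no dual program, separating hyperplane, elimination of variables or homogenization, and no separate treatment of degenerate polyhedra.

This removal of prerequisites is the simplification we claim. The statement of our one lemma is not new, since it follows at once from Farkas' lemma. We have not found its greedy proof in the literature, but the ingredients are familiar. Choosing a multiplier as an infimum recalls the extension step in the Hahn–Banach and M. Riesz theorems, and subtracting as much as possible is a usual way to prove Carathéodory's theorem. Using multipliers as new variables is Martin's idea. Writing slacks as nonnegative combinations, and keeping only a few of the resulting equations, is due to Yannakakis [12].

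## 2 Optimization and Separation

We use the setting of [2]. Consider the relaxation

$$
\text{(LP)}\qquad \min\{\,cx \mid x\in\mathbb R^n_+,\ \ \alpha_i x\ge\beta_i \ \text{ for } i\in I_p\cup I_e\,\}, \tag{1}
$$

where $I_p$ has polynomial size and $I_e$ may be exponential. Let $P$ be its feasible region, and let $R\supseteq P$ be the region obtained by dropping the constraints in $I_e$. An inequality is *valid* if every point of $P$ satisfies it. The size of a system is its number of variables and constraints, and "polynomial" means polynomial in $n$.

We say that (LP) admits *compact optimization* if $P$ is the projection on the $x$-space of a polynomial-size system

$$
\text{(CLP)}\qquad x\in R,\qquad B_x x+B_y y\ge g. \tag{2}
$$

We say that it admits *compact separation* if there is a polynomial-size program in the variables $a\in\mathbb R^n$, $b\in\mathbb R$ and $w$,

$$
\text{(SEP)}\qquad \min\{\,ax^*-b \mid D\,(a,b,w)^{T}\ge d\,\}, \tag{3}
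$$

with $D$ and $d$ independent of $x^*$, such that for every $x^*\in R$:

1. the value of (SEP) is negative if and only if $x^*\notin P$;
2. in that case, an optimal solution $(a,b,w)$ gives a valid inequality $ax\ge b$ violated by $x^*$.

As usual, an unbounded minimization problem has value $-\infty$ and an infeasible one has value $+\infty$.

Both notions concern the sign of an affine function on a polyhedron, so we begin with that question.

**Lemma 1** *Let $f_1,\dots,f_m$ be affine functions on $\mathbb R^k$, let $f_0\equiv1$, and let $Q=\{z \mid f_i(z)\ge0 \text{ for all } i\}$. An affine function $h$ is nonnegative on $Q$ if and only if there are $u_0,\dots,u_m\ge0$ such that*

$$
h(z)=\sum_{i=0}^m u_i f_i(z)\qquad\text{for all } z\in Q. \tag{4}
$$

**Proof** Clearly (4) makes $h$ nonnegative on $Q$. For the converse, start from $r=h$ and, for $i=0,\dots,m$ in turn, replace $r$ by $r-u_if_i$, where

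$$
u_i=\inf\{\,r(z)/f_i(z) \mid z\in Q,\ f_i(z)>0\,\}, \tag{5}
$$

or $u_i=0$ if this set is empty. On $Q$, the function $r$ stays nonnegative and never increases, and each $u_i$ is nonnegative. If the set in (5) is nonempty, step $i$ brings its infimum down to $0$, and the later steps leave it there. We show that the final $r$ vanishes at every $p\in Q$.

Let $\varepsilon>0$. For each $i$ in $J=\{i \mid f_i(p)>0\}$, choose $z_i\in Q$ with $0\le r(z_i)<\varepsilon f_i(z_i)$, and put $t_i=2f_i(p)/f_i(z_i)>0$. The sum $t$ of these weights is at least $t_0=2$. The point $q=\big(\sum_{i\in J}t_iz_i-p\big)/(t-1)$ is an affine combination of $p$ and the $z_i$, so every affine function $\varphi$ satisfies

$$
\varphi(p)+(t-1)\,\varphi(q)=\sum_{i\in J}t_i\,\varphi(z_i). \tag{6}
$$

For $\varphi=f_j$ the right-hand side is at least $f_j(p)$: all its terms are nonnegative, and if $f_j(p)>0$ one of them equals $2f_j(p)$. Hence $q\in Q$, and so $r(q)\ge0$. Taking $\varphi=r$ now gives

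$$
0\le r(p)\le\sum_{i\in J}t_i\,r(z_i)\le 2\varepsilon\sum_{i\in J}f_i(p).
$$

Since $\varepsilon$ is arbitrary, $r(p)=0$. ∎

Let $T$ be a maximal affinely independent subset of $Q$. It has at most $k+1$ points (none if $Q$ is empty), and it does not depend on $h$. Every point of $Q$ is an affine combination of points of $T$, so it suffices to impose (4) on $T$:

$$
h\ge0\text{ on }Q\quad\Longleftrightarrow\quad \exists\,u\ge0:\ \ h(\bar z)=\sum_{i=0}^m u_if_i(\bar z)\ \text{ for all }\bar z\in T. \tag{7}
$$

We apply (7) to the expression $ax-b$, first as a function of $(a,b)$ and then as a function of $x$.

**Theorem 1** (Carr and Lancia [2]) *The relaxation (LP) admits compact optimization if and only if it admits compact separation.*

**Proof** (if:) Let $Q$ be the feasible region of (SEP), given by $m$ inequalities $f_i\ge0$ in $k$ variables. By condition 1, a point $x\in R$ lies in $P$ exactly when $h(a,b,w)=ax-b$ is nonnegative on $Q$. By (7), $P$ is therefore the projection of the system

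$$
x\in R,\qquad u\ge0,\qquad \bar a x-\bar b=\sum_{i=0}^m u_if_i(\bar a,\bar b,\bar w)\quad\text{for }(\bar a,\bar b,\bar w)\in T. \tag{8}
$$

This system is linear in $(x,u)$. It adds to $R$ only $m+1$ nonnegative variables and at most $k+1$ equations, so it is compact.

(only if:) Let $Q$ be the feasible region of (CLP), again given by $m$ inequalities $f_i\ge0$ in $k$ variables. An inequality $ax\ge b$ is valid exactly when $h(x,y)=ax-b$ is nonnegative on $Q$. By (7), the polynomial-size linear system

$$
(a,b)\in[-1,1]^{n+1},\qquad u\ge0,\qquad a\bar x-b=\sum_{i=0}^m u_if_i(\bar x,\bar y)\quad\text{for }(\bar x,\bar y)\in T \tag{9}
$$

projects onto the set of all valid inequalities $(a,b)$ in the cube. Take (9) as the constraints of (SEP), with $w=u$. The projected set contains $0$ and is an intersection of the cube with closed halfspaces, so $ax^*-b$ attains its minimum there.

If $x^*\in P$, the minimum is $0$. If $x^*\in R\setminus P$, a violated constraint of $I_e$, scaled into the cube, shows that the minimum is negative. Every optimal solution then gives a valid inequality violated by $x^*$. ∎

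Note that the coefficients can also be kept small, although the theorem does not ask for this. If $Q$ is empty, (7) has no equations. Otherwise, let $Z$ index the $f_i$ that vanish on all of $Q$. By averaging, some point of $Q$ makes all the other $f_i$ positive, so the affine hull of $Q$ is $\{z \mid f_i(z)=0,\ i\in Z\}$. An affine function thus vanishes on $Q$ exactly when it is a linear combination of the $f_i$, $i\in Z$. We may therefore replace the equations in (7) by those obtained from comparing coefficients in $h=\sum_i u_if_i$, with $u_i$ free in sign for $i\in Z$. The new systems use only the given coefficients, up to sign, together with $0$ and $\pm1$. Hence the equivalence also holds for rational systems of polynomial encoding length.

## 3 Examples

Both formulations below are well known. The first shows the greedy pass at work, and the second shows what the multipliers can mean.

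### 3.1 Bounded Total Excess

Given thresholds $\tau_1,\dots,\tau_n$ and a budget $\gamma$, write $s_j=x_j-\tau_j$ and consider the $2^n$ constraints

$$
\sum_{j\in S}s_j\le\gamma\qquad S\subseteq\{1,\dots,n\}. \tag{10}
$$

They say that $h(z)=\gamma-\sum_j s_jz_j$ is nonnegative on $Q=[0,1]^n$. Suppose they hold, and let $s_j^+$ and $s_j^-$ be the positive and negative parts of $s_j$. The first step of the pass removes the constant $u_0=\gamma-\sum_j s_j^+$ and leaves

$$
r(z)=\sum_j\big(s_j^-\,z_j+s_j^+\,(1-z_j)\big).
$$

The steps for the constraints $z_j\ge0$ and $1-z_j\ge0$ then remove these terms one at a time.

Call the multipliers of these two constraints $u_j$ and $u'_j$, and let $T$ consist of the origin and the unit vectors. The equations in (7) reduce to $\gamma=u_0+\sum_j u'_j$ and $s_j=u'_j-u_j$. So (10) can be replaced by

$$
u'\ge0,\qquad \sum_j u'_j\le\gamma,\qquad x_j-\tau_j\le u'_j\quad j=1,\dots,n. \tag{11}
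$$

### 3.2 Subtour Elimination

Let $G=(V,E)$ be a graph with a distinguished node $1$, and let $x\in\mathbb R^E_+$. Fix a node $v\ne1$ and consider the constraints

$$
x(\delta(S))\ge2\qquad 1\in S\subseteq V-\{v\}, \tag{12}
$$

where $x(\delta(S))$ is the sum of $x_e$ over the set $\delta(S)$ of edges with exactly one end in $S$. Put $\pi_1=0$ and $\pi_v=1$, and introduce a variable $\pi_i$ for each other node and a variable $a_e$ for each edge. Define $Q$ by the inequalities $a_{\{i,j\}}+\pi_i-\pi_j\ge0$, one for each orientation $(i,j)$ of each edge.

Then (12) holds exactly when $h=\sum_e x_ea_e-2$ is nonnegative on $Q$. In one direction, take for $\pi$ and $a$ the incidence vectors of $V-S$ and $\delta(S)$. In the other, use

$$
\sum_e x_ea_e\ \ge\ \int_0^1 x\big(\delta(\{i \mid \pi_i<\theta\})\big)\,d\theta\ \ge\ 2.
$$

Since $Q$ has interior points, (4) amounts to comparing coefficients. With multipliers $y_{ij}\ge0$ for the oriented edges and $u_0\ge0$ for the constant, we obtain

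$$
y_{ij}+y_{ji}=x_{\{i,j\}}\qquad \{i,j\}\in E \tag{13}
$$

$$
\sum_j (y_{ij}-y_{ji})=0\qquad i\in V-\{1,v\} \tag{14}
$$

$$
\sum_j (y_{jv}-y_{vj})=2+u_0. \tag{15}
$$

The multipliers form a flow of value at least $2$ from $1$ to $v$. One copy of (13)–(15) for each $v$, together with the degree constraints, gives a flow formulation of the subtour-elimination relaxation of the Traveling Salesman Problem (compare [2]). The max-flow min-cut theorem was not used.

## 4 Conclusions

Compact optimization and compact separation are two readings of the equation $ax-b=\sum_i u_if_i$. Imposing it at a few feasible solutions of the separation LP gives a compact formulation, and imposing it at a few feasible solutions of a compact formulation gives a separation LP. Because the equation is needed only on the feasible region, one greedy pass proves that the multipliers exist. The pass is an existence argument, and we do not propose it as a way of solving Linear Programs.

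Carr and Lancia conjectured that non-bipartite matching has no compact separation. Rothvoss [10] has since proved that every extended formulation of the perfect matching polytope of the complete graph on $N$ nodes, $N$ even, has $2^{\Omega(N)}$ inequalities. Through Theorem 1, his result confirms the conjecture for Edmonds' formulation [4] of that polytope.
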